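\documentclass[final]{siamltex}

\usepackage{amssymb,amsmath}
\usepackage{algorithm,algorithmic}

\newcommand{\Bw}{\mathcal{B}}
\newcommand{\Lt}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lt}{\left}
\newcommand{\rt}{\right}

\title{The Latency Cost of Nearly Bandwidth-Optimal Sequential Cholesky Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential algorithm pays both for the words that it moves between slow and fast memory and for the contiguous messages that carry them. For classical Cholesky decomposition of an $n$-by-$n$ matrix with a fast memory of $M$ words, Ballard, Demmel, Holtz and Schwartz showed that the two costs can be minimized together up to constant factors. The least number of words was later found to be $\Bw_0=n^3/(3\sqrt{2M})$, to leading order. We ask how many messages are needed to come close to $\Bw_0$. We prove that, as $\delta\to0$, a classical algorithm that moves at most $(1+\delta)\Bw_0$ words sends at least $(1-o(1))\,\Bw_0/(2\delta^2M)$ messages, and we give an algorithm that matches this bound, constant included, on block-contiguous input. Both results assume that $M$ and $n/\sqrt M$ exceed fixed powers of $1/\delta$. The lower bound holds for every data layout and allows copying and recomputation. It improves the known bound $\Bw_0/M$ by the unbounded factor $1/(2\delta^2)$. For matrix multiplication the corresponding factor is only $\Theta(1/\delta)$, so the two problems obey different tradeoffs. In the same regime we obtain the second term of the optimal communication time of Cholesky decomposition.
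\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{LATENCY OF NEARLY BANDWIDTH-OPTIMAL CHOLESKY}{LATENCY OF NEARLY BANDWIDTH-OPTIMAL CHOLESKY}

\section{Introduction}

Let $A=LL^T$ be the Cholesky decomposition of an $n$-by-$n$ symmetric positive definite matrix that does not fit in a fast memory of $M$ words. Ballard, Demmel, Holtz and Schwartz \cite{BDHS} proved, by a reduction from matrix multiplication, that a classical algorithm for $L$ moves $\Omega(n^3/M^{1/2})$ words in $\Omega(n^3/M^{3/2})$ messages. They also showed that one algorithm attains both bounds when the blocks of the matrix are stored contiguously. Up to constant factors, then, the two costs do not conflict, and Cholesky decomposition behaves like matrix multiplication.

The constant in the first bound is now known. Square blocks lead to $n^3/(3\sqrt M)$ words \cite{Bereux}. Beaumont, Eyraud-Dubois, V\'erit\'e and Langou \cite{BEVL} used symmetry to gain a further factor of $\sqrt2$, and proved that the resulting leading term
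\[
\Bw_0=\frac{n^3}{3\sqrt{2M}}
\]
is optimal. Their algorithm combines each row of $L$ with many different scattered sets of rows, and they explicitly leave latency aside. We ask whether some data structure can do for this optimum what block-contiguous storage does in \cite{BDHS}: \emph{how many messages must an algorithm send if it moves at most $(1+\delta)\Bw_0$ words?}

\subsection{Communication model}\label{sec:model}

We use the two-level model of \cite{BDHS}. Slow memory is an unbounded array. A \emph{message} copies a range of consecutive slow memory locations into fast memory, or copies words of fast memory to such a range. A message is a single step, so all its words are in fast memory together. Their positions in fast memory do not matter, and words may be discarded individually at no cost. The \emph{bandwidth cost} $\Bw$ counts the words read and written, and the \emph{latency cost} $\Lt$ counts the messages. The communication time is $\alpha\Lt+\beta\Bw$, where $\alpha$ and $\beta$ are machine parameters.

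A \emph{classical} algorithm evaluates, for each $i\ge j$, the expression
\begin{equation}\label{eq:chol}
A(i,j)-\sum_{k<j}L(i,k)L(j,k)
\end{equation}
from its individual terms, added in any order and grouping. It then obtains $L(i,j)$ by taking a square root if $i=j$, or by dividing by $L(j,j)$ if $i>j$. Each word holds one value. Arithmetic takes place in fast memory, and a product is either placed in a free word or accumulated at once into a partial sum.

Initially fast memory is empty, and the input occupies at most $n^2$ arbitrary locations of slow memory. An algorithm may change the layout as it runs, keep any number of copies of a value, and recompute values. We do not consider Strassen-like algorithms, or messages that gather non-contiguous words.

\subsection{Communication Lower Bounds}

The latency bounds in \cite{BDHS,DGHL} are obtained by dividing a bandwidth bound by the largest message size $M$. Applied to the bound of \cite{BEVL}, this gives about $\Bw_0/M$ messages, whatever the value of $\delta$. We know of no stronger bound that holds for all layouts. The true cost is much larger.

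\begin{theorem}[Main Theorem]\label{thm:main}
There are absolute constants $\delta_0>0$ and $C\ge1$ such that the following hold for $0<\delta\le\delta_0$.
\begin{enumerate}
\item[(a)] Let $M\ge\delta^{-2}$ and $n\ge\delta^{-2}\sqrt M$. For every input layout, every classical Cholesky algorithm with $\Bw\le(1+\delta)\Bw_0$ has
\[
\Lt\ \ge\ \frac{1-C\delta^{1/7}}{2\delta^2}\cdot\frac{\Bw_0}{M}.
\]
\item[(b)] Let $M\ge\delta^{-6}$ and $n\ge\delta^{-8}\sqrt M$. For a suitable block-contiguous input layout, there is a classical Cholesky algorithm with $\Bw\le(1+\delta)\Bw_0$ and
\[
\Lt\ \le\ \frac{1+C\delta}{2\delta^2}\cdot\frac{\Bw_0}{M}.
\]
\end{enumerate}
\end{theorem}

For classical multiplication of two $n$-by-$n$ matrices, the optimal number of words has leading term $\Bw_1=2n^3/\sqrt M$ \cite{SLLG}. Approaching it is cheaper.

\begin{theorem}\label{thm:mm}
Let $\delta$ be sufficiently small, $M\ge\delta^{-4}$ and $n\ge\delta^{-2}\sqrt M$. Over all layouts and all classical matrix multiplication algorithms with $\Bw\le(1+\delta)\Bw_1$, the least latency cost is $\Theta(\delta^{-1}\Bw_1/M)$.
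\end{theorem}

One factor of $1/\delta$ is common to both problems: the space that receives a message is not available for partial sums. Kwasniewski et al.\ \cite[\S6.3]{COSMA} describe this effect within their family of matrix multiplication schedules, and Theorem~\ref{thm:mm} shows that no schedule avoids it. The second factor of $1/\delta$ in Theorem~\ref{thm:main} comes from symmetry. Rows that are stored together are read together many times, but their entries need to be multiplied by each other only once. Both effects differ from the parallel tradeoffs of Solomonik et al.\ \cite{SCKD}, which come from chains of dependent operations.

\subsection{Communication Upper Bounds}

The algorithm of Theorem~\ref{thm:main}(b) applies the triangle blocks of \cite{BEVL} to tiles of side about $\delta\sqrt{2M}$, and it staggers its reads so as to halve the buffer space that they need. Triangle blocks were related to combinatorial designs in \cite{ABGKRV}, and symmetric distributions of tiles are used for parallel Cholesky decomposition in \cite{SBC}.

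Together with the lower bounds, the algorithm gives the following conclusions about classical algorithms; see also Table~\ref{tbl:summary}. Each requires $M$ and $n/\sqrt M$ to be large enough, as specified in the statement cited.
\begin{enumerate}
\item No layout allows both $(1+o(1))\Bw_0$ words and $O(n^3/M^{3/2})$ messages. Within a factor $1+\delta$ of $\Bw_0$, the largest possible average message length is asymptotic to $2\delta^2M$ (Theorem~\ref{thm:main}).

\item If $\rho=\alpha/(\beta M)$ tends to zero, the least communication time of Cholesky decomposition is $\beta\Bw_0\lt(1+(\frac32+o(1))\rho^{1/3}\rt)$. For matrix multiplication it is $\beta\Bw_1\lt(1+\Theta(\rho^{1/2})\rt)$ (Corollary~\ref{cor:time}).

\item If every transfer is an aligned block of $s\ge4$ words and $s/M\to0$, Cholesky decomposition needs $(\Bw_0/s)\bigl(1+(1-o(1))\sqrt{s/(2M)}\bigr)$ transfers. This is attained when $s\ge(2M)^{2/3}$ (Corollary~\ref{cor:dam}).
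\end{enumerate}

\begin{table}[ht]
\footnotesize\centering
\begin{tabular}{|l||c|c|}\hline
 & Bandwidth & Latency\\
 & (units of $n^3/M^{1/2}$) & (units of $n^3/M^{3/2}$)\\ \hline\hline
Cholesky, lower bounds & & \\
\quad Reduction \cite{BDHS} & $\Omega(1)$ & $\Omega(1)$\\
\quad From \cite{BEVL} & $1/(3\sqrt2)$ & $1/(3\sqrt2)$\\
\quad Theorem~\ref{thm:main}(a) & if at most $(1+\delta)/(3\sqrt2)$ & then at least $1/(6\sqrt2\,\delta^2)$\\ \hline
Cholesky, algorithms & & \\
\quad Blocked or square recursive \cite{BDHS} & $O(1)$ & $O(1)$\\
\quad Triangle blocks \cite{BEVL} & $1/(3\sqrt2)$ & not analyzed\\
\quad Algorithm~\ref{alg:chol} & $(1+\delta)/(3\sqrt2)$ & $1/(6\sqrt2\,\delta^2)$\\ \hline\hline
Multiplication, Theorem~\ref{thm:mm} & $2(1+\delta)$ & $\Theta(1/\delta)$\\ \hline
\end{tabular}
\caption{Leading terms of the sequential communication costs of classical algorithms, for small $\delta$ and sufficiently large $M$ and $n/\sqrt M$. The latency upper bounds use block-contiguous storage.}
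\label{tbl:summary}
\end{table}

We prove the lower bounds in \S\ref{sec:lower}. The algorithms, their analysis and the two corollaries are in \S\ref{sec:upper}.

\section{Communication Lower Bounds}\label{sec:lower}

Put $r=\sqrt{2M}$, so that $\Bw_0=n^3/(3r)$. We begin with an informal calculation that the proof will follow.

An algorithm close to $\Bw_0$ should hold the partial sums for all pairs among about $r$ rows, and update them with one column of $L$ after another. Suppose that a typical message has $s$ words and meets $y$ rows. The algorithm cannot afford to rewrite these words often, so it reads them together many times, and on most of those occasions the pairs among the $y$ rows are useless. This loses a fraction $y/r$ of the pairs. Their partial sums need not be stored, so the relative increase in bandwidth cost is $y/(2r)$.

A column is assembled from $r/y$ messages. On average each of them is half consumed, so they occupy $sr/(2y)$ words, which costs a further fraction $s/(2ry)$. Hence
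\[
\delta\ \ge\ \frac{y}{2r}+\frac{s}{2ry}\ \ge\ \frac{\sqrt s}{r},\qquad\text{that is,}\qquad s\le2\delta^2M.
\]

To prove this for arbitrary algorithms we use the segment method \cite{HongKung,ITT}, with the segment length of \cite{SLLG} and the symmetric counting inequality of \cite{BEVL,ABGKRV}. The new steps are a sharp estimate of the slack in that inequality (\S\ref{sec:columns}) and a bound that relates the slack to message length (\S\ref{sec:messages}).

Through \S\ref{sec:analysis} we fix an execution that satisfies the hypotheses of Theorem~\ref{thm:main}(a), and we set
\[
\eps=\delta^{1/7},\qquad \xi=\eps^4,\qquad \eta=\eps^5,\qquad
\lambda=\lceil1/\eps\rceil,\qquad \sigma=\lceil\delta^2M/\eps\rceil .
\]
All implied constants are absolute, and $\eps$ is assumed to be sufficiently small. The hypotheses give $\lambda M\le n^2=O(\delta^2\Bw_0)$, $\xi r\ge1$ and $\sigma\le2\delta^2M/\eps$.

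\subsection{Residencies and segments}\label{sec:segments}

Time $\tau$ means the state after step $\tau$. For $i>j$, give the \emph{label} $(i,j)$ to every word that holds a term of (\ref{eq:chol}), a partial sum of those terms, or $L(i,j)$. Call the word \emph{anchored} if it holds $L(i,j)$ or if $A(i,j)$ is one of its terms. An anchored word can enter fast memory only by being read, or by being produced from an anchored word with the same label.

Let $f_{ij}$ be the first time at which $L(i,j)$ is computed. Tracing that computation backward singles out, for each $k<j$, one execution of the multiplication $L(i,k)L(j,k)$. We call it an \emph{update} in column $k$. There are exactly $\binom n3$ updates, one for each triple $i>j>k$, even if the algorithm recomputes values.

We use two kinds of time intervals, both called \emph{residencies}.
\begin{itemize}
\item An \emph{operand residency} with row $i$ and column $k$ is a maximal interval of times $\tau\ge f_{ik}$ at which fast memory holds an anchored word labeled $(i,k)$.
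\item A \emph{sum residency} for $(i,j)$ is a maximal interval of times $\tau<f_{ij}$ at which fast memory holds a word labeled $(i,j)$, provided that an update contributing to $L(i,j)$ occurs in it.
\end{itemize}
A residency is \emph{alive} at the times that it contains. Residencies alive at the same time have different labels, so there are at most $M$ of them. Each update uses two operand residencies and one sum residency, all alive when it occurs.

Let $T$ be the number of residencies, $T_s$ the number of sum residencies, and $W$ the number of words written.

\begin{lemma}\label{lem:count}
We have $\Bw\ge T+W-n^2$ and $W\ge T_s-n^2/2$.
\end{lemma}

\begin{proof}
Fix a label $(i,j)$. Each of its operand residencies, except the one that begins at $f_{ij}$, begins with a read after time $f_{ij}$.

Now take one of its sum residencies other than the last. Just after it ends, fast memory has no word with this label. The contribution of an update made during the residency is therefore held in a word that was written during the residency and is read before $f_{ij}$. Different residencies give different written words, and hence different reads. Summing over the fewer than $n^2/2$ labels shows that at least $T-n^2$ words are read and at least $T_s-n^2/2$ are written.
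\end{proof}

Order the residencies by their beginnings, breaking ties within a message by address. Split read messages into consecutive shorter messages so that a step ends after every $2M$-th beginning and no read has more than $\sigma$ words. This leaves $\Bw$, $T$, $T_s$ and $W$ unchanged. The new number of messages satisfies
\begin{equation}\label{eq:split}
\Lt'\ \le\ \Lt+\frac{T}{2M}+\frac{\Bw}{\sigma}\ \le\ \Lt+O(\eps)\,\frac{\Bw_0}{\delta^2M}.
\end{equation}
We work with the split execution from now on. Divide it into \emph{phases}, in each of which exactly $2M$ residencies begin, except possibly the last. Group the complete phases into \emph{segments} of $\lambda$ consecutive phases. This leaves a remainder in which fewer than $2\lambda M$ residencies begin. The times of a phase or segment include the time just before its first step.

For a given phase or segment, let $V_k$ be the set of operand residencies with column $k$ that meet it, let $p_k=|V_k|$, and let $e_k$ be the number of updates in column $k$ that it performs. Put $P=\sum_kp_k$ and $E=\sum_ke_k$, and let $m$ be the number of sum residencies that meet it. Different updates in one column use different pairs from $V_k$ and different sum residencies. Thus $e_k\le\min(p_k^2/2,m)\le p_k\sqrt{m/2}$, and
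\begin{equation}\label{eq:lw}
2E/r\ \le\ P\sqrt{m/M}.
\end{equation}

The \emph{deficit} of a segment, and that of column $k$ in the segment, are
\[
\Delta=2\lambda M-2E/r,\qquad D_k=p_k-2e_k/r .
\]
A sum residency that meets a segment is \emph{stable} there if it is alive at all times of the segment. Let $v$ be the number that meet the segment and are not stable. The segment is \emph{quiet} if $v\le\eta M$.

\begin{lemma}\label{lem:deficit}
Every segment has $\Delta\ge0$ and $\sum_kD_k\le(1+O(\eps))\Delta$. Moreover, summing over all segments,
\begin{equation}\label{eq:budget}
W+\sum\Delta\le(\delta+O(\delta^2))\Bw_0,\qquad \sum v\le2T_s=O(\delta\Bw_0).
\end{equation}
Finally, $T=(1+O(\delta))\Bw_0$, and all but $O(\eps\Bw_0)$ residencies begin in quiet segments.
\end{lemma}

\begin{proof}
In a phase $P+m\le3M$, so the right side of (\ref{eq:lw}) is at most $2M$. Hence $\Delta\ge0$. Allowing for the last phase, we also get
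\begin{equation}\label{eq:T}
T\ \ge\ \frac2r\binom n3-2M+\sum\Delta\ =\ \Bw_0-O(n^2)+\sum\Delta .
\end{equation}
With Lemma~\ref{lem:count} this gives the bounds on $W+\sum\Delta$, on $T$ and on $T_s$. A residency can be unstable only in the segments in which it begins or ends, so $\sum v\le2T_s$. Thus $O(\delta\Bw_0/(\eta M))$ segments are not quiet, and $O(\lambda\delta\Bw_0/\eta)=O(\eps\Bw_0)$ residencies begin in them or in the remainder.

For the bound on $\sum_kD_k$, write $P=2\lambda M+\zeta$. Since $P+m\le2\lambda M+M$, we have $m\le M-\zeta$. By (\ref{eq:lw}) and $\sqrt{1-x}\le1-x/2$,
\[
2E/r\ \le\ (2\lambda M+\zeta)\lt(1-\frac{\zeta}{2M}\rt)\ \le\ 2\lambda M-(\lambda-1)\zeta .
\]
Therefore $\zeta\le\Delta/(\lambda-1)$, and $\sum_kD_k=\Delta+\zeta\le(1+O(\eps))\Delta$.
\end{proof}

Lemma~\ref{lem:count} and (\ref{eq:T}) do not use the assumed upper bound on $\Bw$. They recover the bound $\Bw\ge\Bw_0-O(n^2)$ of \cite{BEVL} in our model.

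\subsection{Columns of a quiet segment}\label{sec:columns}

Fix a quiet segment. Call a column $k$ \emph{full} if $p_k>0$ and $D_k\le\eta p_k$. The labels of the stable sum residencies are the edges of a simple graph on the row indices. Let $R$ be the set of rows of degree at least $(1-\xi)r$ in this graph. Put
\[
g_k=p_k^2-2e_k .
\]
This is the number of ordered pairs in $V_k\times V_k$, including the diagonal, that are not the two operands of an update of the segment.

\begin{lemma}\label{lem:full}
Let $k$ be a full column.
\begin{enumerate}
\item[(i)] $(1-\eta)r\le p_k\le(1+3\eta)r$, \ $e_k\ge(1-2\eta)M$, \ and $g_k\le5\eta r^2$.
\item[(ii)] All but at most $7\eps r$ members of $V_k$ have their rows in $R$.
\item[(iii)] There is an interval $J_k$ of times of the segment such that at least $\xi r/2$ members of $V_k$ are alive at each time in $J_k$, and at most $\xi^2r^2$ of the $e_k$ updates occur outside $J_k$.
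\item[(iv)] At some time $\tau_k\in J_k$, all but at most $3\eps r$ members of $V_k$ are alive.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fullness says that $2e_k\ge(1-\eta)p_kr$. Also $2e_k\le p_k^2$ and $2e_k\le2(M+v)\le(1+\eta)r^2$. These inequalities give the bounds on $p_k$ and $e_k$, and then $g_k\le p_k(p_k-(1-\eta)r)\le5\eta r^2$.

(ii) At most $g_k+2v\le6\eta r^2$ ordered pairs in $V_k\times V_k$ fail to be the operands of an update of the segment with a stable sum residency. A member whose row is outside $R$ is the first coordinate of at least $p_k-(1-\xi)r\ge(\xi-\eta)r$ such pairs. There are therefore at most $6\eta r/(\xi-\eta)\le7\eps r$ such members.

(iii) Let $q=\lceil\xi r\rceil\le2\xi r$. Let $X(\tau)$ count the members of $V_k$ whose last time is before $\tau$, and let $Y(\tau)$ count those whose first time is after $\tau$. Disjoint residencies cannot be the operands of an update, so
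\[
2X(\tau)Y(\tau)\le g_k .
\]
Let $J_k$ consist of the times of the segment at which $X\le p_k-q$ and $Y\le p_k-q$. It is an interval because $X$ and $Y$ are monotone.

The updates made while $Y>p_k-q$ involve only the first $q-1$ members to begin. Those made while $X>p_k-q$ involve only the last $q-1$ members to end. So at most $2\binom{q-1}2\le\xi^2r^2$ updates occur outside $J_k$.

At a time in $J_k$, the number of members alive is $p_k-X-Y$. This is at least $q/2$ if $\min(X,Y)\le q/2$. Otherwise both $X$ and $Y$ are at most $g_k/q\le5\eps r$, and the number is at least $p_k-10\eps r\ge q/2$.

(iv) Let $\tau_k$ be the first time of the segment with $Y(\tau_k)\le q$. If it is the initial time, then $X(\tau_k)=0$. Otherwise more than $q$ members begin at or after $\tau_k$, and so $X(\tau_k)\le g_k/(2q)\le\frac52\eps r$. In both cases $X(\tau_k)+Y(\tau_k)\le3\eps r$, which also implies $\tau_k\in J_k$.
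\end{proof}

We now define the two losses in the informal calculation. For $u\in V_k$, let $I(u)$ be the set of rows $j\in R$ such that no update of the segment pairs $u$ with an operand from row $j$. We call these rows \emph{idle} for $u$, and put $y_u=|I(u)|$. Let $z(\tau)$ be the number of operand residencies alive at time $\tau$. For a full column put
\[
\phi_k=\frac12\sum_{u\in V_k}y_u+z(\tau_k),
\]
and let $\Phi$ be the sum of $\phi_k$ over all full columns of all quiet segments.

\begin{lemma}\label{lem:loss}
We have $\Phi\le(1+O(\eps))\,\delta r\Bw_0$. The sum of $p_k$ over all quiet segments and all their columns that are not full is $O(\eps\Bw_0)$.
\end{lemma}

\begin{proof}
Fix a quiet segment and a full column $k$. We start from the identity
\begin{equation}\label{eq:identity}
2rD_k=g_k+2(M-e_k)-(p_k-r)^2 .
\end{equation}
Call a row of $R$ \emph{absent} if it is not the row of any member of $V_k$, and let $n_k$ be the number of absent rows. A row that is idle for $u$ is either absent or gives a pair counted by $g_k$ with first coordinate $u$. Thus
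\begin{equation}\label{eq:idle}
\sum_{u\in V_k}y_u\le g_k+p_kn_k .
\end{equation}

Let $x_k$ be the number of updates of the segment in column $k$ whose sum residency is not alive at $\tau_k$. Three disjoint sets of residencies are alive at $\tau_k$: the $z(\tau_k)$ operand residencies, $e_k-x_k$ sum residencies used by column $k$, and the stable sum residencies incident with absent rows. The third set has at least $(1-\xi)rn_k/2$ elements. Hence
\begin{equation}\label{eq:space}
2(M-e_k)\ge2z(\tau_k)+(1-\xi)rn_k-2x_k .
\end{equation}
By Lemma~\ref{lem:full}(i), $(1-\xi)r\ge(1-2\xi)p_k$ and $(p_k-r)^2\le9\eta^2r^2$. Combining (\ref{eq:identity})--(\ref{eq:space}), we obtain
\begin{equation}\label{eq:column}
D_k\ \ge\ (1-2\xi)\frac{\phi_k}{r}-\frac{x_k}{r}-5\eta^2r .
\end{equation}

We next bound the sum of $x_k$ over the full columns, assuming that there is at least one. Since $P\le(2\lambda+1)M$, there are at most $2\lambda r$ full columns. Any one of them uses at least $(1-2\eta)M$ sum residencies, of which at least $(1-3\eta)M$ are stable. So $z(\tau)\le3\eta M$ throughout the segment. By Lemma~\ref{lem:full}(iii), each time then lies in at most
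\[
\frac{3\eta M}{\xi r/2}=3\eps r
\]
of the intervals $J_k$.

Consider an update that is counted by $x_k$ and occurs in $J_k$. Its sum residency is alive at one time of $J_k$ and not at another. It is therefore unstable and has an endpoint in $J_k$. This residency and $k$ determine the update, and the unstable residencies have $2v$ endpoints. Adding the updates that occur outside the intervals $J_k$, we get
\[
\sum_{k\text{ full}}x_k\ \le\ 6\eps rv+2\lambda r\cdot\xi^2r^2 .
\]

Now sum (\ref{eq:column}) over the full columns, and use $D_k\ge\eta p_k$ for the others. Since $\eta^2\le\xi^2=\eps\delta$, the result is
\[
\frac{1-2\xi}{r}\sum_{k\text{ full}}\phi_k+\eta\sum_{k\text{ not full}}p_k
\ \le\ \sum_kD_k+6\eps v+O(\eps\delta\lambda M).
\]
There are at most $T/(2\lambda M)$ segments. By Lemma~\ref{lem:deficit}, the right sides add up over the quiet segments to at most $(1+O(\eps))\delta\Bw_0$. Both claims follow, since $\delta/\eta=\eps^2$.
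\end{proof}

\subsection{Contiguous messages}\label{sec:messages}

Call an operand residency \emph{regular} if it begins with a read in a quiet segment and, with respect to that segment, its column $k$ is full, its row is in $R$, and it is alive at $\tau_k$. For a regular residency $u$, the symbols $I(u)$ and $y_u$ refer to that segment. Its own row is idle for it, so $y_u\ge1$.

For a message $\mu$, let $U_\mu$ be the set of regular residencies that it begins, and let $s_\mu=|U_\mu|$. For a write, $U_\mu$ is empty.

\begin{lemma}\label{lem:regular}
We have $\sum_\mu s_\mu\ge(1-O(\eps))\Bw_0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:deficit}, at least $(1-O(\eps))\Bw_0$ residencies begin in quiet segments. Of these, $O(\delta\Bw_0)$ are sum residencies, and at most $n^2/2$ are operand residencies that do not begin with a read. By Lemma~\ref{lem:loss}, $O(\eps\Bw_0)$ belong to columns that are not full. Each full column loses at most $10\eps r$ more, by Lemma~\ref{lem:full}(ii) and (iv), and there are at most $2\lambda r\cdot T/(2\lambda M)=2T/r$ full columns in all.
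\end{proof}

Call $(u,w)\in U_\mu\times U_\mu$ \emph{active} if the row of $w$ is not idle for $u$. The columns of $u$ and $w$ may differ. Let $a_\mu$ be the number of active pairs.

The next lemma is the only place where we use contiguity. Counting words that are stored close together is in the spirit of the lower bound for transposition in \cite{AV}.

\begin{lemma}\label{lem:active}
We have $\sum_\mu a_\mu\le4\sigma(W+n^2)=O(\delta^3M\Bw_0/\eps)$.
\end{lemma}

\begin{proof}
A \emph{stored word} is an input word or a word written to slow memory. It exists until its location is overwritten. There are at most $W+n^2$ stored words. Call two of them \emph{neighbors} if they exist at the same time at distance less than $\sigma$. Charge each such pair to the word that was created later, breaking ties arbitrarily. The other word was in place at that moment, so no word is charged more than $2\sigma$ times. There are thus at most $4\sigma(W+n^2)$ ordered pairs of neighbors.

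For each regular residency $u$, fix a stored word $\tilde u$ with the same label whose reading begins $u$. If $(u,w)$ is active, then $u$ and $w$ have different rows, and $\tilde u$ and $\tilde w$ are neighbors. We claim that $(\tilde u,\tilde w)$ determines the active pair.

Let the two labels be $(i,k)$ and $(j,k')$. Since $j\in R\setminus I(u)$, the update that multiplies $L(i,k)$ by $L(j,k)$ uses $u$. The execution contains only one such update, so $u$ is determined. Then $u$ determines $\mu$, and $w$ is the only member of $U_\mu$ with label $(j,k')$. This proves the inequality. The final estimate follows from (\ref{eq:budget}).
\end{proof}

\begin{lemma}\label{lem:message}
We have $\Phi\ge\sum_\mu\bigl(s_\mu^{3/2}-a_\mu^{3/4}\bigr)$.
\end{lemma}

\begin{proof}
Only messages with $s_\mu>0$ matter. For such a message, let $Z_\mu$ count the pairs $(w,k)$ in which $w\in U_\mu$, $k$ is a full column of the segment of $\mu$, and $w$ is alive at $\tau_k$. The sets $U_\mu$ are disjoint, so
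\begin{equation}\label{eq:Phi}
\Phi\ \ge\ \sum_\mu\Bigl(\frac12\sum_{u\in U_\mu}y_u+Z_\mu\Bigr).
\end{equation}

Fix $u\in U_\mu$. Let $c_u$ be the number of members of $U_\mu$ whose rows lie in $I(u)$. These members have different labels, so at most $y_u$ of them lie in any one column. List their columns as $k_1,k_2,\dots$ with $\tau_{k_1}\le\tau_{k_2}\le\cdots$, and list the members column by column in this order.

All these members begin at the time of $\mu$, and each is alive at the time $\tau_k$ of its own column. A member in column $k_l$ is therefore alive at each of $\tau_{k_1},\dots,\tau_{k_l}$. For the $h$-th member of the list we have $l\ge h/y_u$. Hence
\[
Z_\mu\ \ge\ \sum_{h=1}^{c_u}\frac h{y_u}\ \ge\ \frac{c_u^2}{2y_u}.
\]
Average this over $u\in U_\mu$, and note that $\sum_uc_u=s_\mu^2-a_\mu$. The term of $\mu$ in (\ref{eq:Phi}) is then at least
\[
\sum_{u\in U_\mu}\lt(\frac{y_u}{2}+\frac{c_u^2}{2y_us_\mu}\rt)
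\ \ge\ \sum_{u\in U_\mu}\frac{c_u}{\sqrt{s_\mu}}
\ =\ s_\mu^{3/2}-\frac{a_\mu}{\sqrt{s_\mu}} .
\]
Finally, $a_\mu\le s_\mu^2$ gives $a_\mu/\sqrt{s_\mu}\le a_\mu^{3/4}$.
\end{proof}

\subsection{Communication Analysis}\label{sec:analysis}

We can now prove Theorem~\ref{thm:main}(a). By (\ref{eq:split}), it suffices to show that $\Lt'\ge(1-O(\eps))\Bw_0/(2\delta^2M)$. We may assume that $\Lt'\le\Bw_0/(\delta^2M)$. H\"older's inequality and Lemma~\ref{lem:active} then give
\[
\sum_\mu a_\mu^{3/4}\ \le\ (\Lt')^{1/4}\Bigl(\sum_\mu a_\mu\Bigr)^{3/4}
=O\bigl(\delta^{7/4}\eps^{-3/4}r\Bw_0\bigr)=O(\eps\delta r\Bw_0).
\]
By Lemma~\ref{lem:regular}, convexity, Lemma~\ref{lem:message} and Lemma~\ref{lem:loss},
\[
(1-O(\eps))\frac{\Bw_0^{3/2}}{\sqrt{\Lt'}}
\ \le\ \sum_\mu s_\mu^{3/2}
\ \le\ \Phi+\sum_\mu a_\mu^{3/4}
\ \le\ (1+O(\eps))\,\delta r\Bw_0 .
\]
Thus $\Lt'\ge(1-O(\eps))\Bw_0/(\delta^2r^2)$. Since $r^2=2M$ and $\eps=\delta^{1/7}$, this proves Theorem~\ref{thm:main}(a).

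\subsection{Lower Bound for Matrix Multiplication}\label{sec:mmlower}

We prove the lower bound of Theorem~\ref{thm:mm}. Define updates, residencies and phases as in \S\ref{sec:segments}, with the following changes. Operand residencies belong to entries of the two input matrices, so each begins with a read. A sum residency may include the time at which its output entry is first completed. Messages are split only at the ends of phases, and a segment consists of two phases. The proof of Lemma~\ref{lem:count} gives $\Bw\ge T+W-n^2$ and $W\ge T_s-n^2$.

Let $V_k$ contain the residencies from column $k$ of the first matrix and row $k$ of the second. The updates form a bipartite graph on $V_k$, so $e_k\le\min(p_k^2/4,m)$, and (\ref{eq:lw}) becomes $2E/\sqrt M\le P\sqrt{m/M}$. Put $\Delta=4M-2E/\sqrt M$. As in the first paragraph of the proof of Lemma~\ref{lem:deficit}, we have $\Delta\ge0$ and $\Bw\ge\Bw_1-O(n^2)$. Likewise, if $\Bw\le(1+\delta)\Bw_1$, then there are $\Theta(\Bw_1/M)$ segments and $\sum(\Delta+3v)=O(\delta\Bw_1)$.

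Let $z\le M$ be the largest number of operand residencies alive at one time in a given segment. Then $P\le4M+z$ and $m\le M-z+v$, so
\[
\frac{2E}{\sqrt M}\ \le\ (4M+z)\lt(1-\frac{z-v}{2M}\rt)\ \le\ 4M-z+3v .
\]
Thus $z\le\Delta+3v$. In at least half of the segments, both $z$ and $v$ are therefore $O(\delta M)$. In such a segment at least $4M-v\ge3M$ operand residencies begin, and a message begins at most $z$ of them. So the segment has $\Omega(1/\delta)$ messages. Splitting added only $O(\Bw_1/M)$ messages in all, and hence $\Lt=\Omega(\delta^{-1}\Bw_1/M)$.

\section{Upper Bounds}\label{sec:upper}

We keep the notation $r=\sqrt{2M}$. The algorithm has two parameters: the number $t$ of block rows that it processes together, and the message length $s$.

\begin{theorem}\label{thm:upper}
Let $t$ be a sufficiently large integer, let $r\ge t^3$ and $n\ge t^8\sqrt M/2$, and let $s$ be an integer with $r^2/(t+1)^2\le s\le r^2/t^2$. With the layout of \S\ref{sec:storage}, Algorithm~\ref{alg:chol} runs in $M$ words of fast memory and has
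\[
\Bw\le\lt(1+\frac1t+O\Bigl(\frac1{t^2}\Bigr)\rt)\Bw_0,\qquad
\Lt\le\lt(1+\frac1t+O\Bigl(\frac1{t^2}\Bigr)\rt)\frac{\Bw_0}{s}.
\]
\end{theorem}

\subsection{Data Storage}\label{sec:storage}

Put
\[
b=\lt\lfloor\Bigl(1-\frac8{t^2}\Bigr)\frac rt\rt\rfloor,\qquad N=\lceil n/b\rceil,\qquad w=t^3 .
\]
The hypotheses give $b\ge(1-9/t^2)r/t$, $b^2=\Theta(s)$ and $N\ge t^9/3$. Pad $A$ with an identity block to order $Nb$, and divide it into $b$-by-$b$ tiles $A_{IJ}$. Store block row $I$ as $A_{I1},\dots,A_{II}$ in consecutive locations, each tile in column-major order. The factor overwrites the input.

A \emph{panel} consists of $w$ consecutive block columns; the last panel may be narrower. Below the diagonal block of a panel, each block row meets the panel in a \emph{stripe}. A stripe occupies $wb^2$ consecutive words, column after column.

\subsection{Grouping the Block Rows}

We need sets of $t$ block rows that cover almost every pair of block rows exactly once. We use the modular construction that underlies the triangle blocks of \cite{BEVL}. To bound what it leaves uncovered, we use the theorem of Baker, Harman and Pintz \cite{BHP} that $[x-x^{0.525},x]$ contains a prime for all sufficiently large $x$. The weaker exponent $3/5$ is enough here.

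\begin{lemma}\label{lem:packing}
There is an absolute constant $C_0$ with the following property. For all $t\ge2$ and $m\ge0$, an $m$-element set has a family of $t$-element subsets that covers no pair twice and leaves at most $C_0mt^2+3m^{8/5}t^{2/5}$ pairs uncovered.
\end{lemma}

\begin{proof}
We use induction on $m$. If $m\le C_0t^2$, take the empty family. Otherwise, for $C_0$ large enough, there is a prime $c\ge t$ with $m/t-(m/t)^{3/5}\le c\le m/t$. Identify $tc$ of the elements with $\{0,\dots,t-1\}\times\mathbb Z_c$, and take the sets
\[
\{(u,\,x+uy):0\le u<t\},\qquad x,y\in\mathbb Z_c .
\]
Two points with different first coordinates lie in exactly one of these sets, because the difference of those coordinates is invertible modulo $c$.

Apply the induction hypothesis to each of the $t$ classes with a fixed first coordinate. At most $t(m/t)^{3/5}$ elements were not used, and they lie in at most $m^{8/5}t^{2/5}$ pairs. The number of uncovered pairs is therefore at most
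\[
C_0mt^2+(3t^{-3/5}+1)\,m^{8/5}t^{2/5},
\]
and $3t^{-3/5}\le2$ for $t\ge2$.
\end{proof}

For $m\le N$ and $N\ge t^9/3$, the number of uncovered pairs is $O(N^2/t^3)$.

\subsection{The Staggered Cholesky Algorithm}

Algorithm~\ref{alg:chol} is right-looking with wide panels, like that of \cite{BEVL}. A \emph{tile operation} is one step of the usual tiled algorithm: factoring a diagonal tile, solving a triangular system for one tile, or performing $A_{IJ}\leftarrow A_{IJ}-L_{IK}L_{JK}^T$. It reads at most three tiles and writes one, with one message for each.

When $t$ stripes are processed together, we number them $u=0,\dots,t-1$ and number the words of each stripe from $0$. Stripe $u$ is cut into \emph{windows} just before the positions congruent to $\lceil us/t\rceil$ modulo $s$. Each window is read as one message. The different offsets keep the $t$ buffers from being full at the same time. This is the familiar device of staggering deliveries to reduce peak inventory.

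\begin{algorithm}[ht]
\caption{Staggered Cholesky algorithm}
\label{alg:chol}
\begin{algorithmic}[1]
\FOR{each panel, from left to right}
  \STATE factor the panel by tile operations \label{ln:panel}
  \STATE apply Lemma~\ref{lem:packing} to the block rows of the trailing matrix
  \FOR{each set $\{I_0<\dots<I_{t-1}\}$ of the resulting family}
    \STATE read the $\binom t2$ tiles $A_{I_uI_{u'}}$ with $u>u'$ \label{ln:load}
    \FOR{$k=1$ to $wb$}
      \STATE for each $u$, read the next window of stripe $u$ if its column $k$ is not yet entirely in fast memory \label{ln:stream}
      \STATE let $\ell_u$ be column $k$ of stripe $u$; for all $u>u'$, set $A_{I_uI_{u'}}\leftarrow A_{I_uI_{u'}}-\ell_u\ell_{u'}^T$
      \STATE discard $\ell_0,\dots,\ell_{t-1}$
    \ENDFOR
    \STATE write the $\binom t2$ tiles and discard them \label{ln:store}
  \ENDFOR
  \STATE update the diagonal tiles of the trailing matrix, and the tiles of the uncovered pairs, by tile operations \label{ln:rest}
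\ENDFOR
\end{algorithmic}
\end{algorithm}

The read in line~\ref{ln:stream} is repeated if the column is still incomplete, which can happen only after a short first window. Every trailing tile receives the contribution of each panel exactly once, so the algorithm is classical and computes $L$.

\paragraph{Fast Memory Usage}
For $t\ge4$, the tiles read in line~\ref{ln:load} occupy
\[
\binom t2b^2\ \le\ M\Bigl(1-\frac1t\Bigr)\Bigl(1-\frac8{t^2}\Bigr)\ \le\ M\Bigl(1-\frac1t-\frac6{t^2}\Bigr)
\]
words. While column $k$ is processed, the part of stripe $u$ in fast memory extends from position $(k-1)b$ to, at most, the first cut at or after position $kb$.

Before rounding, these $t$ cuts would be the first $t$ multiples of $s/t$ that are at least $kb$. Their distances from $kb$ would add up to at most $(s/t)(1+\dots+t)=s(t+1)/2$. Rounding increases each distance by less than one. The stripes therefore occupy at most
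\[
\frac{s(t+1)}2+t(b+1)\ \le\ M\Bigl(\frac1t+\frac1{t^2}\Bigr)+2r\ \le\ M\Bigl(\frac1t+\frac2{t^2}\Bigr)
\]
words. At least $4M/t^2\ge2s$ words remain free.

\paragraph{Bandwidth Cost}
For one set and one panel, line~\ref{ln:stream} reads $twb^2$ words. These serve $\binom t2w$ triples $I>J>K$ of block indices. No triple is served twice, and there are at most $N^3/6$ triples. So line~\ref{ln:stream} reads in total at most
\[
V=\frac{N^3b^2}{3(t-1)}=\frac{(Nb)^3}{3(t-1)b}\ \le\ \lt(1+\frac1t+O\Bigl(\frac1{t^2}\Bigr)\rt)\Bw_0
\]
words. Here we used $Nb\le n+b$ and $b\ge(1-9/t^2)r/t$.

All other transfers are single tiles. Line~\ref{ln:panel} makes $O(N^2w)$ of them, lines~\ref{ln:load} and~\ref{ln:store} make $O(N^3/w)$, and line~\ref{ln:rest} makes $O(N\cdot(N+N^2/t^3))$. Each of these counts is $O(N^3/t^3)$. The tile transfers thus move $O(V/t^2)$ words, and $\Bw\le(1+O(t^{-2}))V$.

\paragraph{Latency Cost}
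A stripe has at most $wb^2/s+2=(1+O(t^{-3}))\,wb^2/s$ windows. So line~\ref{ln:stream} sends at most $(1+O(t^{-3}))V/s$ messages. Since $V/s=\Theta(N^3/t)$, the tile transfers add $O(t^{-2})V/s$ messages. This completes the proof of Theorem~\ref{thm:upper}.

\paragraph{Choice of Parameters}
We deduce Theorem~\ref{thm:main}(b). Let the integer $C_1$ bound the implied constants in Theorem~\ref{thm:upper}. Take $t=\lceil1/\delta\rceil+C_1$ and $s=\lfloor2M/t^2\rfloor$. For small $\delta$, the assumptions $M\ge\delta^{-6}$ and $n\ge\delta^{-8}\sqrt M$ imply those of Theorem~\ref{thm:upper}. Then $1/t+C_1/t^2\le1/(t-C_1)\le\delta$ and $s\ge(1-O(\delta))\,2\delta^2M$, which give the two bounds.

\subsection{Upper Bound for Matrix Multiplication}

For the upper bound of Theorem~\ref{thm:mm} we use the standard algorithm that keeps one block of the product in fast memory \cite{SLLG,COSMA}. Put $b=\lfloor(1-\delta/2)\sqrt M\rfloor$ and $h=\lfloor\delta\sqrt M/4\rfloor$. Store each group of $b$ rows of the first matrix column by column, each group of $b$ columns of the second row by row, and the product by blocks.

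Compute each $b$-by-$b$ block of the product by reading $h$ columns from the first matrix and $h$ rows from the second at a time. This needs $b^2+2bh+1\le M$ words of fast memory. The costs are
\begin{align*}
\Bw&\le\lceil n/b\rceil^2(2bn+b^2)\le\bigl(1+\delta/2+O(\delta^2)\bigr)\Bw_1,\\
\Lt&\le\lceil n/b\rceil^2(2\lceil n/h\rceil+1)=O(\delta^{-1}\Bw_1/M).
\end{align*}
Together with \S\ref{sec:mmlower}, this proves Theorem~\ref{thm:mm}.

\subsection{Communication Time and Fixed Block Transfers}

\begin{corollary}\label{cor:time}
Let $\rho=\alpha/(\beta M)>0$ be sufficiently small, $M\ge\rho^{-2}$ and $n\ge\rho^{-3}\sqrt M$. The minimum of $\alpha\Lt+\beta\Bw$ over all layouts and all classical Cholesky algorithms is
\[
\beta\,\frac{n^3}{3\sqrt{2M}}\lt(1+\Bigl(\frac32+O(\rho^{1/21})\Bigr)\rho^{1/3}\rt).
\]
For classical matrix multiplication the minimum is $\beta\Bw_1(1+\Theta(\rho^{1/2}))$.
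\end{corollary}

\begin{proof}
Put $\delta_*=\rho^{1/3}$, and write $\Bw=(1+d)\Bw_0$ and $\Lt=\ell\,\Bw_0/M$. The time is then $\beta\Bw_0(1+d+\rho\ell)$. The function $d+\rho/(2d^2)$ on $d>0$ has its minimum $\frac32\delta_*$ at $d=\delta_*$. Theorem~\ref{thm:main}(b) with $\delta=\delta_*$ gives the upper bound.

For the lower bound, there is nothing to prove if $d\ge2\delta_*$. If $\delta_*/2\le d\le2\delta_*$, apply Theorem~\ref{thm:main}(a) with $\delta=d$. If $d<\delta_*/2$, apply it with $\delta=\delta_*/2$ to get $\rho\ell\ge(2-O(\rho^{1/21}))\delta_*$, and note that $d\ge-O(\delta_*^2)$ because $\Bw\ge\Bw_0-O(n^2)$.

For matrix multiplication, use Theorem~\ref{thm:mm} with $\delta=\rho^{1/2}$. It gives the upper bound directly. For the lower bound, an algorithm either has $\Bw>(1+\delta)\Bw_1$, or has both $\alpha\Lt=\Omega(\delta\beta\Bw_1)$ and $\Bw\ge(1-O(\delta^2))\Bw_1$.
\end{proof}

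In the model of Aggarwal and Vitter \cite{AV}, every message is an aligned block of exactly $s$ words.

\begin{corollary}\label{cor:dam}
Let $s\ge4$, let $\theta=\sqrt{s/(2M)}$ be sufficiently small, and let $n\ge\theta^{-8}\sqrt M$. Every classical Cholesky algorithm makes at least
\[
\bigl(1+\theta-C\theta^{8/7}\bigr)\,\Bw_0/s
\]
block transfers. If $s\ge(2M)^{2/3}$, then $(1+\theta+O(\theta^2))\Bw_0/s$ transfers suffice, for input in the layout of \S\ref{sec:storage}.
\end{corollary}

\begin{proof}
Let $\delta=(1-C\theta^{1/7})\theta$, and suppose that $\Lt\le(1+\delta)\Bw_0/s$. Since $\Bw=s\Lt$, Theorem~\ref{thm:main}(a) applies and gives $(1+\delta)\delta^2\ge(1-C\theta^{1/7})\theta^2$. This says that $(1+\delta)(1-C\theta^{1/7})\ge1$, which is false because $\delta\le C\theta^{1/7}$.

For the upper bound take $t=\lfloor1/\theta\rfloor$, which satisfies the hypotheses of Theorem~\ref{thm:upper}. After factoring a panel, make $t$ copies of each stripe, and shift the $u$-th copy so that the cuts for stripe number $u$ fall on block boundaries. Each window is then one block transfer. The copies cost $O(tN^2)=O(N^3/t^3)$ transfers in all, and each tile transfer costs $O(1)$ block transfers. The $2s$ free words suffice to handle blocks that are only partly used. The latency analysis of Theorem~\ref{thm:upper} is therefore unchanged.
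\end{proof}

\section{Conclusion}

For small $\delta$, and for $M$ and $n/\sqrt M$ larger than fixed powers of $1/\delta$, we found the leading term of the number of messages that classical Cholesky decomposition needs in order to come within a factor $1+\delta$ of its optimal bandwidth cost. It grows like $\delta^{-2}$, against $\delta^{-1}$ for matrix multiplication. The equivalence of the two problems up to constant factors \cite{BDHS} thus does not extend to the tradeoff between their costs, and no choice of data structure restores it.

These results are asymptotic. We have not optimized the thresholds on $M$ and $n$ or the error exponent $1/7$, and we make no claim about the practical speed of Algorithm~\ref{alg:chol}. We have not determined the exact tradeoff for fixed $\delta$, or the constant in Theorem~\ref{thm:mm}. Algorithm~\ref{alg:chol} is also tuned to a single memory size, and it would be interesting to know how closely one algorithm can follow the optimal tradeoff at several levels of a memory hierarchy.

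\end{document}
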